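# Learning Walk-Summable Gaussian Graphical Models with Optimal Sample Complexity via Hard Thresholding Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walk-summable Gaussian graphical models include all attractive and all diagonally dominant models, and they can be arbitrarily ill-conditioned. Recovering the graph of such a model on $p$ variables requires order $\kappa^{-2}\log p$ samples, where $\kappa$ is the smallest partial correlation on an edge. The best polynomial-time guarantee known to us uses order $d\kappa^{-4}\log p$ samples, where $d$ is the maximum degree. In this paper, we close this gap. Our algorithm repeats a preconditioned gradient step, a hard thresholding step and a debiasing step at every vertex, and passes the fitted coefficients between vertices. We prove that with $O(\kappa^{-2}\log p)$ samples, each iteration halves the number of incorrect neighborhoods. The guarantee depends on neither the degree nor the condition number.

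## 1 Introduction

Gaussian graphical models describe dependence among many variables in genomics, spatial statistics and image analysis. The variables often far outnumber the observations, so it matters how few observations an efficient algorithm needs to identify the dependence graph.

Let $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, $p\ge3$, with precision matrix $\Omega=\Sigma^{-1}$. The graph of the model joins $j\ne l$ when $\Omega_{jl}\ne0$. We study its exact recovery under two assumptions. The model is *$\kappa$-nondegenerate* for some $0<\kappa\le1$:
$$|\Omega_{jl}|\ge\kappa\sqrt{\Omega_{jj}\Omega_{ll}}\quad\text{on every edge.}\tag{1.1}$$
It is also *walk-summable* (Malioutov et al., 2006), in the sense that some unknown positive vector $v$ satisfies
$$\sum_{l\ne j}|\Omega_{jl}|v_l\le\Omega_{jj}v_j\quad\text{for all }j.\tag{1.2}$$
Examples include (i) attractive models, such as Gaussian free fields; (ii) models on forests; and (iii) models with a diagonally dominant precision matrix.

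Under these assumptions every method needs order $\kappa^{-2}\log p$ samples (Wang et al., 2010). The classical efficient estimators, however, assume more. Their analyses use eigenvalue, incoherence or norm bounds (Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011; Cai et al., 2011), or a margin in (1.2) (Anandkumar et al., 2012). General methods for sparse optimization also depend on a restricted condition number (Axiotis and Sviridenko, 2020), and for sparse least squares this is unavoidable under a small-set expansion hypothesis (Lin et al., 2026). Yet even the free field on a path has condition number of order $p^2$.

Two works avoid such assumptions. Misra et al. (2020) recover any nondegenerate model of degree $d$ from $O(d\kappa^{-2}\log p)$ samples in time $p^{O(d)}$. Kelner et al. (2020) give polynomial-time algorithms that use $O(d\kappa^{-4}\log p)$ samples for walk-summable models and $O(d\kappa^{-2}\log(1/\kappa)\log p)$ samples for attractive ones. For attractive models they also reach $O(\kappa^{-2}\log p)$ by exhaustive search. Since $d$ can have order $\kappa^{-2}$, the efficient guarantee for walk-summable models can exceed the lower bound by a factor $\kappa^{-4}$. To our knowledge, it has remained open whether the lower bound is attainable in polynomial time, even for attractive models.

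### 1.1 Our Contribution

We show that it is attainable for every walk-summable model.

| Work | Models | Samples | Time |
|---|---|---|---|
| Misra et al. (2020) | all | $d\kappa^{-2}\log p$ | $p^{O(d)}$ |
| Kelner et al. (2020) | attractive | $\kappa^{-2}\log p$ | $p^{O(d)}$ |
| Kelner et al. (2020) | attractive | $d\kappa^{-2}\log(1/\kappa)\log p$ | polynomial |
| Kelner et al. (2020) | walk-summable | $d\kappa^{-4}\log p$ | polynomial |
| **This paper** | **walk-summable** | $\kappa^{-2}\log p$ | **polynomial** |

Our algorithm resembles Gradient Hard Thresholding Pursuit (GraHTP) of Yuan, Li and Zhang (2013), which alternates a gradient step, selection of the largest entries, and a refit on the selected support. In adapting it to precision matrices, its authors observed that diagonal dominance survives the deletion of edges. We use a related hereditary property as a replacement for eigenvalue bounds. In a suitable weighting, *every* induced subgraph of a walk-summable model has bounded average degree. Hence most vertices that are still incorrect can obtain all but a bounded weight of their coefficients from neighbors that are already correct. One thresholded gradient step then finds the remaining edges.

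### 1.2 Notation

- $S_j$: the set of neighbors of vertex $j$.
- $s_{l|j}=\operatorname{Var}(x_l\mid x_j)^{1/2}$: a conditional standard deviation, for $l\ne j$.
- $\mu_{lj}=|\Omega_{lj}|\,s_{l|j}/\sqrt{\Omega_{jj}}$: the weight of $l$ in the regression of $j$, with $\mu_{jj}=0$.
- $X_l$, $X_A$: the columns of a matrix $X$ indexed by $l$ and by a set $A$.
- $X_A^+$, $P_A$: the pseudoinverse of $X_A$ and the projection onto its column span.
- $\|\cdot\|$, $\|\cdot\|_F$: the Euclidean or spectral norm, and the Frobenius norm.
- $\operatorname{supp}(u,r)$: the indices of the $r$ entries of $u$ of largest modulus.
- $C$, $c$: positive absolute constants.

### 1.3 Paper Organization

The algorithm is described in §2 and analyzed in §3. Two families of models are discussed in §4, and §5 concludes. Proofs are collected in Appendix A.

## 2 Coupled Hard Thresholding Pursuit

We split $3n$ independent samples into three $n\times p$ matrices $V,X,Y$, each divided by $\sqrt n$. Throughout, $\lambda=10^{-6}\kappa$.

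The first matrix provides scales. Let $\hat s_{l|j}$ be the distance from $V_l$ to the span of $V_j$, and let
$$\hat\sigma_j=\min_b\Big\{\Big\|V_j-\sum_{l\ne j}b_lV_l\Big\|+\lambda\sum_{l\ne j}\hat s_{l|j}|b_l|\Big\}.\tag{2.1}$$
This is the value of a weighted square-root Lasso (Belloni et al., 2011).

The second matrix is used for debiasing. For a vertex $l$ and a set $A\not\ni l$, put
$$\Phi_l(A)=\|(I-P_A)X_l\|^2+\frac{\kappa^2\hat\sigma_l^2}{100}|A|,\qquad \omega_l(A)=\frac{n\|(I-P_A)X_l\|^2}{n-|A|}.$$
The *fit of row $l$ on $A$* has entries $-[X_A^+X_l]_j/\omega_l(A)$ for $j\in A$ and zero elsewhere. It estimates the off-diagonal part of row $l$ of $\Omega$.

The third matrix provides the gradient step. For $j\ne k$, let $z_{jk}$ be the solution of least norm of
$$\max_z\ \langle z,Y_k\rangle\quad\text{s.t.}\quad\|z\|\le1,\quad|\langle z,Y_l\rangle|\le\lambda\hat s_{l|j}\ \ \text{for all }l\notin\{j,k\}.\tag{2.2}$$
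Such decorrelating directions come from high-dimensional inference (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Note that $z_{jk}$ depends on neither $Y_j$ nor $X$.

---

**Algorithm 1: Coupled Hard Thresholding Pursuit.**

**Initialization:** $F_j=\emptyset$ for all $j$, and $\hat\Omega=0$.

**Repeat** $\lfloor\log_2p\rfloor+1$ times:

**(S0)** Put $\hat\mu_{lj}=|\hat\Omega_{lj}|\hat s_{l|j}\hat\sigma_j$ for $l\ne j$. Minimize $\sum_l\alpha_l$ over $\alpha\in[0,1]^p$ and $h_{lj}\ge0$, subject to
$$h_{lj}+h_{jl}\ge(1-\alpha_l)\hat\mu_{lj}+(1-\alpha_j)\hat\mu_{jl},\qquad\sum_{j\ne l}h_{lj}\le24.\tag{2.3}$$
Let $W=\{l:\alpha_l\ge1/2\}$. Obtain $M$ from $\hat\Omega$ by zeroing the rows in $W$.

**(S1)** For all $j\ne k$ and all $\theta\in\{i\kappa\hat\sigma_j^2:1\le i\le\lceil64/\kappa\rceil\}$, compute
$$[D_j(\theta)]_k=\Big\langle z_{jk},\ Y_j+\theta\sum_{l\notin\{j,k\}}M_{lj}Y_l\Big\rangle.$$

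**(S2)** For each $j$, list the current $F_j$ and the sets $\operatorname{supp}(D_j(\theta),r)$, for all these $\theta$ and all $0\le r\le\min\{\kappa^{-2},p-1\}$.

**(S3)** Replace $F_j$ by a listed set minimizing $\Phi_j$. Replace row $j$ of $\hat\Omega$ by its fit on $F_j$.

**Output:** $F_1,\dots,F_p$ and $\hat\Omega$.

---

To see that **S1** is a gradient step, let $f_j(b)=\frac12\|Y_j-\sum_{l\ne j}b_lY_l\|^2$ and $b_l=-\theta M_{lj}$. By minimality of its norm, $z_{jk}=\sum_{l\ne j}u_lY_l$ for some $u$. Therefore
$$[D_j(\theta)]_k=\langle z_{jk},Y_k\rangle b_k-u^\top\nabla f_j(b).$$
The point $b$ is assembled from the fits of the *other* vertices, and $\theta$ is a guess for $1/\Omega_{jj}$. Step **S0** limits the influence of incorrect fits. It uses the fractional orientation program familiar from densest subgraph problems (Charikar, 2000).

The algorithm solves $p^2$ second-order cone programs, $O(\log p)$ linear programs with $O(p^2)$ variables, and $O(p\kappa^{-3}\log p)$ least squares problems. As $\kappa^{-2}\le n$ below, it runs in polynomial time. We treat the cone programs as solved exactly. Feasible solutions of constant relative accuracy would change only absolute constants.

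## 3 Theoretical Analysis

Rescaling the variables preserves (1.1), (1.2), the weights $\mu_{lj}$ and all sets produced by Algorithm 1. In the analysis we therefore assume $\Omega_{jj}=1$ for every $j$. Walk-summability enters only through the following lemma.

**Lemma 1.** *Under (1.1) and (1.2), the following hold.*

*(a) $\Omega\preceq2I$, and hence $\Sigma\succeq I/2$.*

*(b) For every $j$, we have $|S_j|\le\sum_{l\in S_j}s_{l|j}^2\le\kappa^{-2}$ and $\sum_l\mu_{lj}\le\kappa^{-1}$.*

*(c) For every vertex set $Q$, we have $\sum_{l,j\in Q}\mu_{lj}\le\sqrt2\,|Q|$.*

The proof is in Appendix A.1.

**Remark 1.** Kelner et al. (2020) already controlled conditional variances by effective resistances, and bounded the degree in terms of $\kappa$. Part (c) adds a hereditary form of the resistance identity of Foster (1949). One vertex may carry weight of order $1/\kappa$, but inside any vertex set the average is at most $\sqrt2$.

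Let $\tilde\Omega$ be the matrix whose row $l$ is the fit on the true neighborhood $S_l$. The next definition collects what we need from the sample.

**Definition 1 (Condition R).** The sample satisfies Condition R if, for all admissible indices:

- **(R1)** $s_{l|j}/2\le\hat s_{l|j}\le2s_{l|j}$ and $1/8\le\hat\sigma_j\le2$.
- **(R2)** $S_j$ is the unique minimizer of $\Phi_j$ among sets of size at most $\kappa^{-2}$.
- **(R3)** $|\tilde\Omega_{lj}|\le2|\Omega_{lj}|$ and $|\tilde\Omega_{lj}-\Omega_{lj}|\le3\lambda$ for $l\ne j$.
- **(R4)** $\langle z_{jk},Y_k\rangle\ge1/3$ for $k\in S_j$.
- **(R5)** $\big|\big\langle z_{jk},\,Y_j+\Omega_{kj}Y_k+\sum_{l\notin\{j,k\}}\tilde\Omega_{lj}Y_l\big\rangle\big|\le3\lambda$ for $j\ne k$.

None of these statements refers to an iterate, so the same data can serve in every iteration.

### 3.1 Convergence

Let $U^{(t)}=\{j:F_j\ne S_j\}$ be the set of incorrect vertices after $t$ iterations.

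**Theorem 1.** *Assume (1.1), (1.2) and Condition R. Then*
$$U^{(t+1)}\subseteq U^{(t)}\qquad\text{and}\qquad|U^{(t+1)}|\le\tfrac12|U^{(t)}|.$$
*In particular, Algorithm 1 ends with $F_j=S_j$ for all $j$ and $\hat\Omega=\tilde\Omega$.*

The proof is in Appendix A.2. The halving resembles the parallel peeling of graphs of bounded arboricity (Barenboim and Elkin, 2010). Here the graph is unknown, and the algorithm never needs to know which vertices are already correct.

### 3.2 Graph Recovery Performance

The delicate part of Condition R is (R5). It involves the errors of up to $\kappa^{-2}$ regressions on the same data, and the triangle inequality loses a factor $1/\kappa$. The next lemma shows that these errors cancel. For $j\in S_l$, write
$$\varepsilon_{lj}=[X_{S_l}^+X_l]_j+\Omega_{lj}.$$
Let $\mathcal G$ be the open set of matrices $X$ such that every $X_{S_l}$ with $S_l\ne\emptyset$ has full column rank and smallest singular value greater than $1/2$.

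**Lemma 2.** *For every $j$ and every fixed $a\in\mathbb R^{S_j}$,*
$$\mathbb P\Big(X\in\mathcal G,\ \Big|\sum_{l\in S_j}a_l\varepsilon_{lj}\Big|>\lambda\|a\|\Big)\le2e^{-n\lambda^2/272}.$$

The proof, in Appendix A.3, is a Gaussian change of variables in the manner of Ramer (1974). We can now state the main result, in a form that does not use the normalization $\Omega_{jj}=1$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\Omega\succ0$ satisfy (1.1) and (1.2), let $0<\delta<1$, and let*
$$n\ge C_0\kappa^{-2}\log(p/\delta).$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns every neighborhood exactly, and*
$$|\hat\Omega_{lj}-\Omega_{lj}|\le3\lambda\sqrt{\Omega_{ll}\Omega_{jj}}\qquad\text{for all }l\ne j.$$

The proof is in Appendix A.4. The constants were chosen for ease of checking and are far from practical.

**Remark 2.** The value of $\kappa$ need not be known. Assumption (1.1) persists when $\kappa$ is decreased, so one may run the algorithm with $(C_0\log(p/\delta)/n)^{1/2}$ in its place. The normalized entrywise error is then $O(\sqrt{\log(p/\delta)/n})$.

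For completeness we record the matching lower bound, due to Wang et al. (2010). A short proof is in Appendix A.5.

**Proposition 1.** *Let $\kappa\le1/2$. Suppose that an estimator using $N$ samples recovers the graph of every attractive, diagonally dominant, $\kappa$-nondegenerate model with probability at least $1/2$. Then*
$$N\ge\kappa^{-2}\Big(\tfrac12\log\tbinom p2-\log2\Big).$$

## 4 Applications

### 4.1 Attractive Models and Gaussian Free Fields

A model is attractive if $\Omega_{jl}\le0$ for $j\ne l$. Then $\Sigma$ is entrywise nonnegative, and $v=\Sigma\mathbf 1$ satisfies (1.2). Theorem 2 thus attains in polynomial time the sample size that Kelner et al. (2020) obtain by exhaustive search.

For example, let $\Omega$ be the grounded Laplacian of a connected unweighted graph of maximum degree $d$. We may take $\kappa=1/d$. The required sample size falls from $O(d^3\log d\log p)$ to $O(d^2\log p)$.

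### 4.2 Diagonally Dominant Precision Matrices

A diagonally dominant $\Omega\succ0$ satisfies (1.2) with $v=\mathbf 1$, whatever the signs of its entries. This includes the matrices for which Yuan, Li and Zhang (2013) analyze their modified GraHTP. Their guarantee involves upper and lower eigenvalue bounds, whereas Theorem 2 needs only (1.1). For a nonsingular signed Laplacian with unit weights and maximum degree $d$, the polynomial-time bound improves from $O(d^5\log p)$ to $O(d^2\log p)$.

## 5 Conclusion

The graph of a walk-summable Gaussian model can be learned in polynomial time from the optimal number of samples, up to an absolute constant. The algorithm couples one hard thresholding pursuit per vertex, and its convergence rests on a hereditary bound on edge weights in place of a condition number. We have not evaluated it numerically, and our analysis does not cover models that fail (1.2).

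## Appendix A: Technical Proofs

### A.1 Proof of Lemma 1

For an edge $\{j,l\}$ with $j<l$, put
$$b_{jl}=\sqrt{v_l/v_j}\,e_j+\operatorname{sign}(\Omega_{jl})\sqrt{v_j/v_l}\,e_l,\qquad L_{jl}=|\Omega_{jl}|\,b_{jl}b_{jl}^\top .$$
For each ordered pair of distinct vertices let $q_{jl}=|\Omega_{jl}|v_l/v_j$. Then $\sum_lq_{jl}\le1$ by (1.2). The matrix $L_{jl}$ has off-diagonal entry $\Omega_{jl}$ and diagonal entries $q_{jl}$ and $q_{lj}$. Hence $\Omega$ is the sum of all the $L_{jl}$ and a nonnegative diagonal matrix.

**Part (a).** The same decomposition with reversed signs applies to $2I-\Omega$. This matrix is therefore positive semidefinite.

**Part (b).** Let $\tau_{jl}=\tau_{lj}=\operatorname{Tr}(\Sigma L_{jl})$. If $L$ is the sum of the $L_{jl}$ over any set of edges, then $0\preceq L\preceq\Omega$. The eigenvalues of $\Sigma^{1/2}L\Sigma^{1/2}$ thus lie in $[0,1]$, so $\operatorname{Tr}(\Sigma L)\le\operatorname{rank}L$. In particular,
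$$\tau_{jl}\le1,\qquad\sum_{\text{edges }\{j,l\}\subseteq Q}\tau_{jl}\le|Q|.\tag{A.1}$$

For all real $a,a'$ we have $\operatorname{Var}(ax_l+a'x_j)\ge a^2s_{l|j}^2$. Therefore $\tau_{jl}\ge|\Omega_{jl}|(v_j/v_l)s_{l|j}^2$ for either ordering of an edge. Multiplying by $q_{jl}$ gives
$$\mu_{lj}^2\le q_{jl}\tau_{jl}.\tag{A.2}$$
It follows that $\sum_l\mu_{lj}^2\le1$. On edges, $\mu_{lj}\ge\kappa s_{l|j}$. Also $s_{l|j}\ge1$, because the variance of $x_l$ given all other variables is $1$. This proves the first claim. By Cauchy–Schwarz, $\sum_l\mu_{lj}\le|S_j|^{1/2}\le\kappa^{-1}$.

**Part (c).** Sum over ordered adjacent pairs in $Q$. By (A.1), (A.2) and Cauchy–Schwarz,
$$\sum\mu_{lj}\le\Big(\sum q_{jl}\Big)^{1/2}\Big(\sum\tau_{jl}\Big)^{1/2}\le\sqrt{|Q|}\,\sqrt{2|Q|}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

By (R2), step **S3** selects $S_j$ whenever it is listed. The current set is always listed, so $U^{(t+1)}\subseteq U^{(t)}$. Write $U=U^{(t)}$. We show that $S_j$ is listed for at least half of the vertices $j\in U$.

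**Step 1: the linear program.** If $l\notin U$, then row $l$ of $\hat\Omega$ equals that of $\tilde\Omega$. Hence $\hat\mu_{lj}\le8\mu_{lj}$ by (R1) and (R3).

Take $\alpha$ to be the indicator of $U$, and give each pair $\{l,j\}$ the weight on the right of the first inequality in (2.3). By Lemma 1(c), the total weight inside any set $Q$ is at most $8\sqrt2|Q|\le12|Q|$. Every nonempty $Q$ thus contains a vertex of weighted degree at most $24$ within $Q$. Remove such vertices one at a time. Let $h_{lj}$ be the weight of $\{l,j\}$ if $l$ is removed before $j$, and zero otherwise. This point satisfies (2.3), so the optimal value is at most $|U|$.

Now consider the optimal solution. Its value bounds $|W|/2$. Summing (2.3) over pairs in $U$, and using $1-\alpha_l>1/2$ outside $W$, we obtain
$$|W|\le2|U|,\qquad\sum_{l\in U\setminus W}\ \sum_{j\in U\setminus\{l\}}\hat\mu_{lj}\le48|U|.\tag{A.3}$$

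**Step 2: most starting points are accurate.** Define
$$E_j=\sum_{l\ne j}|M_{lj}-\tilde\Omega_{lj}|\,s_{l|j}.$$
Only indices $l\in U\cup W$ contribute. By (R1) and (R3), we have $|\hat\Omega_{lj}|s_{l|j}\le16\hat\mu_{lj}$ and $|\tilde\Omega_{lj}|s_{l|j}\le2\mu_{lj}$. Lemma 1(c) with $Q=U\cup W$, together with (A.3), gives
$$\sum_{j\in U}E_j\le2\sqrt2\cdot3|U|+16\cdot48|U|\le800|U|.$$
So at least half of the vertices $j\in U$ satisfy $E_j\le1600$. Fix such a vertex.

**Step 3: thresholding is exact.** By (R1), the grid in **S1** has spacing at most $4\kappa$ and its largest point is at least $1$. It therefore contains a point $\theta\in[1,1+4\kappa]$. By (2.2) and (R1), $|\langle z_{jk},Y_l\rangle|\le2\lambda s_{l|j}$ for $l\notin\{j,k\}$. Write $\theta M-\tilde\Omega=\theta(M-\tilde\Omega)+(\theta-1)\tilde\Omega$. Lemma 1(b) yields
$$\Big|\sum_{l\notin\{j,k\}}(\theta M_{lj}-\tilde\Omega_{lj})\langle z_{jk},Y_l\rangle\Big|\le2\lambda\Big(5E_j+4\kappa\cdot\frac2\kappa\Big)\le16016\lambda.$$
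Adding (R5), we get for every $k\ne j$
$$\big|[D_j(\theta)]_k+\Omega_{kj}\langle z_{jk},Y_k\rangle\big|\le16019\lambda<\kappa/6.$$

The second term on the left vanishes for $k\notin S_j$. For $k\in S_j$, its modulus is at least $\kappa/3$ by (R4). Hence $S_j=\operatorname{supp}(D_j(\theta),|S_j|)$, and this set is listed because $|S_j|\le\kappa^{-2}$.

Finally, $|U^{(t)}|\le2^{-t}p<1$ for $t=\lfloor\log_2p\rfloor+1$. $\blacksquare$

### A.3 Proof of Lemma 2

We may assume $\|a\|=1$. For $l\in S_j$, let $w_l(X)\in\mathbb R^n$ be the row of $X_{S_l}^+$ indexed by $j$. Since $(X\Omega)_l=X_l+\sum_{k\in S_l}\Omega_{kl}X_k$, we have $\varepsilon_{lj}=\langle w_l,(X\Omega)_l\rangle$.

Let $H(X)$ be the $n\times p$ matrix with columns $a_lw_l(X)$ for $l\in S_j$ and zero columns elsewhere. It is smooth on $\mathcal G$, where it satisfies
$$T:=\sum_{l\in S_j}a_l\varepsilon_{lj}=\operatorname{Tr}(H\Omega X^\top),\qquad\|H\|_F\le2.$$

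For matrices $A,B$ of full column rank, expanding the right side verifies the identity
$$A^+-B^+=A^+(B-A)B^++(A^\top A)^{-1}(A-B)^\top(I-BB^+).$$
Thus $\|w_l(X)-w_l(X')\|\le8\|X-X'\|_F$ for any $X,X'\in\mathcal G$. The same Lipschitz bound holds for $H$ in the Frobenius norm. Its Jacobian $J$, an $np\times np$ matrix, satisfies
$$\|J\|\le8,\qquad\|J\|_F^2\le64n,\qquad\operatorname{Tr}J=0.$$
The second bound holds because the block of $J$ for column $l$ has $n$ rows and norm at most $8|a_l|$. The trace vanishes because $l\notin S_l$, so $w_l$ does not depend on $X_l$.

Let $|t|\le1/16$. By the Lipschitz bound, the map $X\mapsto X-tH(X)$ is injective on $\mathcal G$. Since $|\operatorname{Tr}J^m|\le\|J\|_F^2\|J\|^{m-2}$ for $m\ge2$,
$$\log\det(I-tJ)=-\sum_{m\ge2}\frac{t^m\operatorname{Tr}J^m}{m}\ge-t^2\|J\|_F^2\ge-64nt^2.$$
The density $\phi$ of $X$ is proportional to $\exp(-\frac n2\operatorname{Tr}(X\Omega X^\top))$. By Lemma 1(a),
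$$\frac{\phi(X-tH)}{\phi(X)}=\exp\Big(ntT-\frac{nt^2}2\operatorname{Tr}(H\Omega H^\top)\Big)\ge e^{ntT-4nt^2}.$$
Changing variables, we obtain
$$1\ge\int_{\mathcal G}\phi(X-tH)\det(I-tJ)\,dX\ge e^{-68nt^2}\,\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{ntT}\big].$$
Markov's inequality with $t=\pm\lambda/136$ completes the proof. $\blacksquare$

### A.4 Proof of Theorem 2

By Theorem 1 and (R3), it suffices to show that Condition R holds with probability at least $1-\delta$. We use the following standard facts.

- **(G1)** For $0<u\le1$, we have $\mathbb P(|\chi_m^2/m-1|>u)\le2e^{-mu^2/8}$. For $m\le r$ and $u\ge3$, we have $\mathbb P(\chi_m^2>ru)\le e^{-ru/8}$.
- **(G2)** For fixed $u$ and $A$, the quantity $n\|(I-P_A)Xu\|^2$ is distributed as $\operatorname{Var}(u^\top x\mid x_A)\,\chi^2_{n-|A|}$. Also, $(X\Omega)_j\sim\mathcal N(0,I/n)$ is independent of the columns of $X$ other than $X_j$. The same holds for $V$ and $Y$.
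- **(G3)** An $n\times m$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt m-u$, except with probability $e^{-u^2/2}$ (Davidson and Szarek, 2001).
- **(G4)** Let $G$ have $n$ independent $\mathcal N(0,\Gamma)$ rows in $\mathbb R^p$, where $\Gamma$ has unit diagonal. Except with probability $Ce^{-cn}$, every $u$ satisfies
$$\|Gu\|/\sqrt n\ge\tfrac14\|\Gamma^{1/2}u\|-9\sqrt{\log p/n}\,\|u\|_1$$
(Raskutti et al., 2010, Theorem 1).

Call an event *likely* if it fails with probability at most $Ce^{-cn\lambda^2}$. For large $C_0$, any $O(p^3)$ likely events hold together with probability at least $1-\delta$. We may also assume that $\kappa^{-2}\le n/100$, that $n\lambda^2\ge3$, and that $9\sqrt{\log p/n}\le\lambda/2$.

**Proof of (R1).** The bounds on each $\hat s_{l|j}$ are likely by (G1) and (G2). So is $\|(V\Omega)_j\|\le3/2$. Taking $b_l=-\Omega_{lj}$ in (2.1) and using Lemma 1(b), we get $\hat\sigma_j\le3/2+2\lambda/\kappa\le2$.

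For the lower bound, apply (G4) to the unit-variance variables
$$x_j/\sqrt{\Sigma_{jj}},\qquad(x_l-\mathbb E[x_l\mid x_j])/s_{l|j}\quad(l\ne j).$$
In these variables, $x_j-\sum_lb_lx_l$ has some coefficient $u_0$ on the first and coefficients $-b_ls_{l|j}$ on the others. Let $\nu$ be its standard deviation. Then $\nu\ge1$. Also $\nu\ge|u_0|$, because the first variable is independent of the rest. Hence, for every $b$,
$$\Big\|V_j-\sum_lb_lV_l\Big\|\ge\frac\nu4-\frac\lambda2\Big(\nu+\sum_l|b_l|s_{l|j}\Big)\ge\frac18-\lambda\sum_l|b_l|\hat s_{l|j}.$$
This gives $\hat\sigma_j\ge1/8$.

**Proof of (R2).** We follow the usual analysis of exhaustive subset selection (Wainwright, 2009). Fix $j$ and write $S=S_j$. Let $A\ne S$ have size at most $\kappa^{-2}$, and put $r_+=|A\setminus S|$, $r_-=|S\setminus A|$ and $r=r_++r_-$. Write $X_j=m+\xi$, where $\xi=(X\Omega)_j$ and $m=-\sum_{l\in S}\Omega_{lj}X_l$.

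By Lemma 1(a) and (1.1), the variable $\sum_{l\in S}\Omega_{lj}x_l$ has variance at least $r_-\kappa^2/2$ given $x_A$. The projections $P_{A\cup S}-P_A$ and $P_{A\cup S}-P_S$ are independent of $\xi$ and have rank at most $r$. Since $\lambda^2r\le1$, (G1) and (G2) give, except with probability $Ce^{-cn\lambda^2r}$,
$$\|(I-P_A)m\|^2\ge\frac{r_-\kappa^2}4,\qquad\|(P_{A\cup S}-P_A)\xi\|^2\le\lambda^2r,\qquad\|(P_{A\cup S}-P_S)\xi\|^2\le\lambda^2r.$$
At most $p^r$ sets $A$ have a given $r$. Summing over $r\ge1$ and over $j$, the total failure probability is at most $Cp^2e^{-cn\lambda^2}$.

When these inequalities hold, the residual term of $\Phi_j(A)$ exceeds that of $\Phi_j(S)$ by
$$\|(I-P_A)m+(P_{A\cup S}-P_A)\xi\|^2-\|(P_{A\cup S}-P_S)\xi\|^2\ge\frac{r_-\kappa^2}8-2\lambda^2r.$$
By (R1), the penalty per element lies between $\kappa^2/6400$ and $\kappa^2/25$. Therefore
$$\Phi_j(A)-\Phi_j(S)\ge\Big(\frac18-\frac1{25}\Big)r_-\kappa^2+\frac{r_+\kappa^2}{6400}-2\lambda^2r>0.$$

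**Proof of (R3).** By (G3) and Lemma 1(a,b), each singular value bound defining $\mathcal G$ is likely. Given an $X_{S_l}$ that satisfies its bound, $\varepsilon_{lj}$ is centered Gaussian with variance at most $4/n$. So $|\varepsilon_{lj}|\le\lambda$ is likely. By (G1) and (G2), $|1/\omega_l(S_l)-1|\le\lambda$ is likely as well.

On an edge, $\tilde\Omega_{lj}=(\Omega_{lj}-\varepsilon_{lj})/\omega_l(S_l)$ and $\lambda\le|\Omega_{lj}|\le1$. Hence
$$|\tilde\Omega_{lj}-\Omega_{lj}+\varepsilon_{lj}|\le2\lambda|\Omega_{lj}|.\tag{A.4}$$
Thus $|\tilde\Omega_{lj}-\Omega_{lj}|\le3\lambda\le|\Omega_{lj}|$, which gives (R3) on edges. On non-edges both entries are zero.

**Proof of (R4).** Fix $k\in S_j$. Let $\xi=(Y\Omega)_k$ and $m=Y_k-\xi$, and let $\Pi$ project onto the orthogonal complement of $Y_j$. The vector $\xi$ is independent of $\Pi$, of $m$ and of every $Y_l$ with $l\ne k$. The variable underlying $m$ has variance $s_{k|j}^2-1\le\kappa^{-2}$ given $x_j$. By (G1), (G2) and the Gaussian tail bound, each of the following is likely:
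$$\tfrac34\le\|\Pi\xi\|^2\le4,\qquad|\langle\xi,\Pi m\rangle|\le\lambda/\kappa,\qquad|\langle\xi,\Pi Y_l\rangle|\le\lambda s_{l|j}\quad(l\notin\{j,k\}).$$
By (R1), the vector $\Pi\xi/2$ is then feasible in (2.2). Its objective value is at least $(3/4-\lambda/\kappa)/2\ge1/3$.

**Proof of (R5).** Fix $j\ne k$. Put $a_l=\langle z_{jk},Y_l\rangle$ for $l\in S_j\setminus\{k\}$, and $a_l=0$ otherwise. The inner product in (R5) equals
$$\langle z_{jk},(Y\Omega)_j\rangle-\sum_{l\in S_j}a_l\varepsilon_{lj}+\sum_{l\in S_j}a_l(\tilde\Omega_{lj}-\Omega_{lj}+\varepsilon_{lj}).$$

The vector $z_{jk}$ is independent of $(Y\Omega)_j$ and has norm at most $1$. It is therefore likely that the first term has modulus at most $\lambda$.

The vector $a$ depends only on $V$ and $Y$, so Lemma 2 applies conditionally on them. On $\mathcal G$, apart from probability $2e^{-n\lambda^2/272}$, the second term has modulus at most $\lambda\|a\|$. Moreover $|a_l|\le2\lambda s_{l|j}$ by (R1), so $\|a\|\le2\lambda/\kappa\le1$ by Lemma 1(b).

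By (A.4) and Lemma 1(b), the third term has modulus at most $4\lambda^2\sum_l\mu_{lj}\le4\lambda^2/\kappa\le\lambda$. This proves (R5).

The failure probabilities above sum to at most $Cp^3e^{-cn\lambda^2}$, which is at most $\delta$ for large $C_0$. $\blacksquare$

### A.5 Proof of Proposition 1

Consider the $\binom p2$ models $\Omega=I-\kappa(e_je_l^\top+e_le_j^\top)$ with $j<l$. Their graphs are distinct. The Kullback–Leibler divergence of each from $\mathcal N(0,I)$ is
$$\frac{\kappa^2}{1-\kappa^2}+\frac12\log(1-\kappa^2)\le\kappa^2.$$
Under the uniform prior, $N$ samples thus carry mutual information at most $N\kappa^2$ about the edge. Fano's inequality gives $N\kappa^2+\log2\ge\frac12\log\binom p2$. $\blacksquare$
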